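# One Identity Suffices: A Short Proof of Monotone Improvement for On-Policy Tree Search

Claude

*Autonomous unpublished manuscript*

## Abstract

On-Policy Parallel Tree Search (OPTS) resamples a suffix of its current trajectory and keeps the new suffix if its generalized advantage estimate is larger. Such a replacement can lower the true return. Lu et al. nevertheless proved that the expected return is nondecreasing in the search budget when the dynamics are deterministic and the values are exact. Their proof bounds the old suffix through the maximality of the selected state, and the new suffix through a backward induction over thresholds. We give a proof that needs neither step. One telescoping identity splits the gain from an expansion into three terms. Two are nonnegative by the algorithm's own tests, and the third dominates a mean-zero variable. The argument applies to every rule that rebranches where the performance-difference estimate is nonnegative, so it also removes the hypothesis of suffix-closed admissibility.

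## 1 Introduction

A search procedure should not get worse when its budget grows. This is automatic if it ranks the trajectories it has found by their returns. OPTS, introduced by Lu et al. [1], instead ranks suffixes by generalized advantage estimation (GAE) [2]. For a GAE parameter $\lambda<1$, the two rankings can disagree. The main search guarantee of [1] (Theorem 2, Appendix B.4) says that the disagreement is harmless on average. With deterministic dynamics and exact values, the policies $\pi_j^S$ induced by $j$ expansions satisfy

$$
J(\pi_{j_2}^S)\ge J(\pi_{j_1}^S)\ge J(\pi),\qquad 0\le j_1\le j_2\le S_{\max}.
\tag{1}
$$

**Core challenges.** Both suffixes in a replacement are biased by selection. The old one is chosen after its outcome has been seen, and the new one counts only when its GAE score is high. The proof in [1] compares each suffix separately with the value of the branching state, and the two comparisons need different arguments.

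**Our solution.** We compare the two suffixes directly. Along any path, return minus value is a convex combination of the GAE score and the negative of the performance-difference estimate. These are the two quantities that OPTS tests, one to accept a suffix and the other to choose a state. After subtracting the identity for the old suffix from that for the new one, the only remaining term is a sum of on-policy GAE scores on the acceptance event. A pointwise inequality handles it.

The contributions are twofold. **(1) A shorter proof.** We prove (1) for all $\lambda\in[0,1]$ at once, without a backward induction or a comparison of neighboring states (Section 3.2 and Appendix A.1). **(2) A stronger statement.** The proof uses only the sign of the selected estimate. It also gives a lower bound on the gain and an exact criterion for strict improvement (Section 3.3 and Appendix A.2).

## 2 Related Work

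**Improvement guarantees for search.** Rollout algorithms improve on a base heuristic in deterministic problems, and their fortified variants ensure this by storing the best complete trajectory found [3]. The case $\lambda=1$ of (1) is of this kind. Russo [4] shows that conditioning a policy on success also improves it. Both select on the true outcome, whereas OPTS selects on a surrogate. To our knowledge, the only earlier proof of (1) is in [1].

**Advantage identities and association.** Telescoping temporal-difference residuals underlies both the performance difference lemma [5] and GAE [2]. A mean-zero variable is nonnegatively correlated with any bounded nondecreasing function of itself, which is a case of Chebyshev's association inequality [6]. Our pointwise inequality is the standard proof of that case.

Several ingredients come from [1]. Our identity (3) is a rearrangement of the relation $G_t-V(s_t)=-\Delta_t+\gamma\lambda\Delta_{t+1}$, which Lu et al. apply to the old suffix. They also use the zero conditional mean of on-policy GAE and the same description of how the greedy path changes. Unrolling their induction produces the terms treated in Part II of our proof. The new step is to use the form (3) on both suffixes, so that the acceptance test itself signs the leading term. No result of [1] is assumed below.

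## 3 Monotone Improvement under OPTS

This section fixes the setting and explains the argument. Appendix A contains the formal statements and complete proofs.

### 3.1 Setting: What Does the Search Compute?

**Path statistics.** Consider a decision process with horizon $n$, deterministic rewards and transitions, initial state $s_0\sim\rho_0$, and discount $0<\gamma\le1$. States include the time index, and shorter episodes are padded with zero rewards. Fix a stochastic policy $\pi$, its exact value function $V=V^\pi$ with $V(s_n)=0$, and $\lambda\in[0,1]$. Along any path or suffix, put

$$
\begin{aligned}
G_t&:=\sum_{k=t}^{n-1}\gamma^{k-t}r_k,
&\delta_t&:=r_t+\gamma V(s_{t+1})-V(s_t),\\
A_t&:=\delta_t+\gamma\lambda A_{t+1},\quad A_n:=0,\qquad
&\Delta_t&:=-\sum_{k=t}^{n-1}\gamma^{k-t}A_k .
\end{aligned}
\tag{2}
$$

Here $A_t$ is the GAE score and $\Delta_t$ is the performance-difference estimate. Both carry hats in [1].

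**Greedy paths.** The initial tree is one rollout of $\pi$. Each transition $x$, with children $\mathcal C(x)$, has the max-backup mark

$$
A_{\max}(x):=\delta_x+\gamma\lambda\max_{c\in\mathcal C(x)}A_{\max}(c),\qquad \max\varnothing:=0 .
$$

After $j$ expansions, the greedy path $\tau_j^\star$ starts at the root and always takes an outgoing transition of largest mark. Ties favor the previous greedy path, called the incumbent. On $\tau_j^\star$ the recursion for the marks is the recursion for $A_t$, so the marks there equal the scores in (2).

**Expansions.** An expansion chooses a state $s_t$ on $\tau_j^\star$, with $t<n$, and attaches a fresh rollout of $\pi$ there as a separate branch. OPTS maximizes $\Delta_t/(n-t)^\xi$ over a set of admissible states, where $\xi\in[0,1]$, and expands only if the maximum exceeds a baseline. There are at most $S_{\max}$ expansions, and the tree is frozen once the search stops.

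The search policy $\pi_j^S$ replays the actions of the random path $\tau_j^\star$. By determinism,

$$
J(\pi_j^S)=\mathbb E\,[G_0(\tau_j^\star)],\qquad J(\pi_0^S)=J(\pi).
$$

### 3.2 The Identity: Why Does an Expansion Help?

Every path satisfies

$$
G_t-V(s_t)=\lambda A_t-(1-\lambda)\Delta_t .
\tag{3}
$$

Use primes for the fresh suffix. It replaces the incumbent suffix when $I:=\mathbf 1\{A_t'>A_t\}$ equals one, and (3) gives

$$
I\,(G_t'-G_t)
=\underbrace{\lambda I\,(A_t'-A_t)}_{\ge0\text{ by acceptance}}
+\underbrace{(1-\lambda)I\,\Delta_t}_{\ge0\text{ by selection}}
+(1-\lambda)\sum_{k=t}^{n-1}\gamma^{k-t}I A_k' .
\tag{4}
$$

Given the fresh rollout up to $s_k'$, the score $A_k'$ has mean zero and $I$ is a nondecreasing function of it. Each $IA_k'$ therefore has nonnegative mean, and (1) follows.

### 3.3 Scope: Which Steps and Assumptions Are Removed?

The proof in [1] has two technical parts, and (4) replaces both.

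| Task | Proof in [1] | Present proof |
|---|---|---|
| Old suffix | Derive $G_t\le V(s_t)$ by comparing the length-penalized scores at $t$ and $t+1$, with a separate final step | Use $\Delta_t\ge0$ directly |
| New suffix | Prove a tail inequality for all thresholds by backward induction, with a separate case $\lambda=0$ | One pointwise inequality |
| Selection properties used | Positive score, maximality, form of the length penalty, suffix closure | Nonnegative score |

Suffix closure means that $s_{t+1}$ is admissible whenever $s_t$ is and $t<n-1$. Without this hypothesis, the guarantee also covers branching restricted to sentence boundaries or to stored simulator snapshots. Without maximality, it covers a random choice among the states with $\Delta_t\ge0$.

## 4 Exact-Value Examples

Two examples, both with $n=2$ and $\gamma=1$, clarify the role of the hypotheses. The proof does not depend on them.

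### 4.1 Rebranching an Above-Average Suffix

**Setup.** The policy chooses a reward $\pm4$ and then a reward $\pm3$, independently and uniformly, so $V=0$. Take $\lambda=1/2$ and baseline zero, and let only the root be admissible.

**Results.** The path $(4,-3)$ has $A_0=5/2$ and $\Delta_0=1/2$, so it is expanded. Its return is $1>V(s_0)$. Thus the intermediate bound $G_t\le V(s_t)$ of [1] fails without suffix closure. Equation (4) still applies. Only the fresh path $(4,3)$ is accepted, and the conditional expected gain is $3/2$.

### 4.2 A Negative Baseline

**Setup.** From the root, the policy moves to $u$ or $v$ with equal probability and zero reward. State $u$ then pays $2$. At $v$, two equally likely actions pay $\pm8$. Call the three paths $u$, $v_+$ and $v_-$. Run OPTS with every state admissible, $\lambda=0$, $\xi=1$ and baseline $-4$.

**Results.** Path $u$ is never replaced. On $v_+$ the penalized scores at depths $0$ and $1$ are $(-7/2,-8)$, so OPTS rebranches at the root and moves to $u$ with probability $1/2$. On $v_-$ they are $(9/2,8)$, so it rebranches at $v$ and moves to $v_+$ with probability $1/2$.

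| $j$ | $\Pr(u)$ | $\Pr(v_+)$ | $\Pr(v_-)$ | $J(\pi_j^S)$ |
|---|---|---|---|---|
| 0 | $1/2$ | $1/4$ | $1/4$ | $1$ |
| 1 | $5/8$ | $1/4$ | $1/8$ | $9/4$ |
| 2 | $3/4$ | $3/16$ | $1/16$ | $5/2$ |
| 3 | $27/32$ | $1/8$ | $1/32$ | $39/16$ |

The third expansion lowers the expected return. Rescaling the rewards gives a counterexample for any negative baseline.

> **Takeaway.** Suffix closure and maximality can be dropped from the theorem. The nonnegative baseline cannot.

## 5 Conclusion

Monotone improvement under OPTS follows from writing the return in terms of the two quantities that the search tests. This shortens the proof and extends the guarantee to all selection rules with $\Delta_t\ge0$. As in [1], the argument needs exact values to center the fresh scores, and deterministic dynamics to make the greedy path replayable. It gives no guarantee for a learned critic.

## A Statements and Proofs

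### A.1 Search-Budget Improvement

**Theorem 1 (Monotone Improvement under Nonnegative Selection).** In the setting of Section 3.1, let expansion states and stopping be decided by any rule, possibly randomized and history-dependent. Assume:

1. **Integrable returns.** The return of $\pi$ from each state is integrable, as is each $G_0(\tau_j^\star)$.
2. **Fresh rollouts.** Given everything observed up to and including the choice of $s_t$, the new suffix is distributed as a complete rollout of $\pi$ from $s_t$.
3. **Nonnegative selection.** Every expanded state has $\Delta_t\ge0$ on the current greedy path.

Then (1) holds for all $0<\gamma\le1$ and $\lambda\in[0,1]$.

OPTS with a nonnegative baseline expands only when $\Delta_t/(n-t)^\xi>0$. It therefore satisfies the third condition for every $\xi$ and every admissible set, so Theorem 1 contains Theorem 2 of [1].

**Proof.** Fix $j<S_{\max}$ and put $D_j:=G_0(\tau_{j+1}^\star)-G_0(\tau_j^\star)$. It suffices to show $\mathbb E D_j\ge0$. Condition throughout on the history $\mathcal H$ up to and including the choice of the next expansion state, or the decision to stop. If the search stops, then $D_j=0$. Otherwise let $s_t$ be the chosen state. Unprimed quantities refer to $\tau_j^\star$, primed quantities refer to the fresh suffix, and $I:=\mathbf 1\{A_t'>A_t\}$.

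**Part I: The realized gain.** Attaching the suffix raises the incumbent's mark at each depth $k<t$ by $(\gamma\lambda)^{t-k}(A_t'-A_t)^+\ge0$, and changes no other existing mark. By the tie rule, the greedy path keeps its prefix and takes the new suffix exactly when $I=1$. Hence

$$
D_j=\gamma^t I\,(G_t'-G_t).
$$

On either suffix, telescoping and $\delta_k=A_k-\gamma\lambda A_{k+1}$ give

$$
G_t-V(s_t)=\sum_{k=t}^{n-1}\gamma^{k-t}\delta_k
=\sum_{k=t}^{n-1}\gamma^{k-t}A_k-\lambda\sum_{k=t+1}^{n-1}\gamma^{k-t}A_k
=\lambda A_t-(1-\lambda)\Delta_t .
$$

This is (3). Both suffixes start at $s_t$, so subtracting the two instances and multiplying by $I$ gives (4).

**Part II: The expected gain.** For $t\le k\le n$, let $\mathcal F_k$ consist of $\mathcal H$ and the fresh rollout up to $s_k'$. Since $V=V^\pi$,

$$
\gamma^{k-t}\delta_k'=\mathbb E[G_t'\mid\mathcal F_{k+1}]-\mathbb E[G_t'\mid\mathcal F_k],\qquad t\le k<n.
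$$

The fresh residuals are thus integrable martingale differences, and $\mathbb E[A_k'\mid\mathcal F_k]=0$.

With the convention $0^0=1$, write $A_t'=B_k+(\gamma\lambda)^{k-t}A_k'$, where $B_k:=\sum_{i=t}^{k-1}(\gamma\lambda)^{i-t}\delta_i'$ is $\mathcal F_k$-measurable. If $A_k'\ge0$, then $I\ge\mathbf 1\{B_k>A_t\}$. If $A_k'\le0$, the reverse inequality holds. In both cases,

$$
IA_k'\ \ge\ \mathbf 1\{B_k>A_t\}\,A_k' ,
$$

and the right side has mean zero given $\mathcal F_k$. Taking conditional expectations in (4) now yields

$$
\mathbb E[D_j\mid\mathcal H]\ \ge\
\gamma^t\,\mathbb E\bigl[\lambda(A_t'-A_t)^++(1-\lambda)I\Delta_t\bigm|\mathcal H\bigr]\ \ge\ 0 .
\tag{A.1}
$$

Averaging over $\mathcal H$ and summing over $j$ proves (1). $\square$

**Remark on integrability.** The first condition holds for all $j$ once it holds for $j=0$. For a path function $f\ge0$, let $K_tf$ be its expectation after the suffix from depth $t$ is resampled from $\pi$. Then

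$$
\mathbb E f(\tau_{j+1}^\star)\le\mathbb E\Bigl(f+\sum_{t<n}K_tf\Bigr)(\tau_j^\star),
\qquad \mathbb E_\pi K_tf=\mathbb E_\pi f .
$$

Iterating gives $\mathbb E f(\tau_j^\star)\le(n+1)^j\,\mathbb E_\pi f$. Take $f=|G_0|$. The same bound applies to the $\lambda$-return $V(s_0)+A_0$, which under $\pi$ is a linear combination of conditional expectations of $G_0$.

### A.2 Size and Strictness of the Gain

Let $J_\lambda(\pi_j^S):=\mathbb E[V(s_0)+A_0(\tau_j^\star)]$ be the expected $\lambda$-return, which is the search objective in [1].

**Corollary 2 (Quantitative and Strict Improvement).** Under the assumptions of Theorem 1, for $0\le j_1\le j_2\le S_{\max}$,

$$
J(\pi_{j_2}^S)-J(\pi_{j_1}^S)\ \ge\ \lambda\bigl[J_\lambda(\pi_{j_2}^S)-J_\lambda(\pi_{j_1}^S)\bigr]\ \ge\ 0 .
\tag{A.2}
$$

Suppose also that every expanded state has $\Delta_t>0$, as in OPTS with a nonnegative baseline. Then $J(\pi_{j+1}^S)>J(\pi_j^S)$ if and only if expansion $j+1$ replaces the incumbent with positive probability.

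**Proof.** An expansion at depth $t$ raises $A_0$ on the greedy path by $(\gamma\lambda)^t(A_t'-A_t)^+$. This lies between $0$ and $\gamma^t(A_t'-A_t)^+$, so averaging (A.1) and summing over $j$ gives (A.2).

If $\Delta_t>0$, the integrand in the middle of (A.1) is strictly positive on $\{I=1\}$ for every $\lambda\in[0,1]$. A positive replacement probability therefore gives $\mathbb E D_j>0$. If that probability is zero, then $D_j=0$ almost surely. $\square$
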